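\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\RD}{\mathbb{R}^D}
\newcommand{\Om}{\Omega}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\avg}[1]{\langle#1\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}

\title{Certifying latent stochastic dynamics via training losses:\\
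a sharp threshold for the encoder Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
An autoencoder simulator for a diffusion on a $d$-dimensional manifold can be trained with five mean-square losses: reconstruction, tangent bundle, inverse consistency, latent drift and latent diffusion. The convergence theory for this pipeline assumes that the chart converges in $W^{2,\infty}$ and that the coefficients converge uniformly. The losses control neither. We determine how much second-order control is needed for the losses themselves to certify the dynamics. We consider a smooth elliptic diffusion in one chart, $d\ge2$, with population losses and well-conditioned models. Suppose the encoder Hessian and the learned drift are bounded in $L^d$. Then a small total loss $\cL$ gives an expected uniform path error $O(\cL^{1/2})$ for initial laws with bounded density, up to a fixed time or the exit from an interior subdomain. The same bound holds for time-capped radial first-passage times at small radii. From a fixed starting point the rate is $\cL^{1/d}$ when $d\ge3$. Both path exponents are optimal. For every $p<d$, bounds in $L^p$ certify nothing. Four losses can vanish, the fifth can tend to zero and the chart can converge in $C^1\cap W^{2,p}$, while on the subdomain the simulator converges to any prescribed smooth nondegenerate diffusion. The upper bound rests on a linear $L^2$ stability estimate for SDEs that requires no modulus of continuity for the perturbed covariance.
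\end{abstract}

\section{Introduction}\label{sec:intro}

A reduced simulator replaces a stochastic system in $\RD$ by an SDE on the $d$-dimensional manifold that carries its slow motion. In the ATLAS approach~\cite{CM,YYM}, short simulations supply the ambient drift $b$ and covariance $\Lambda$ at landmarks, and local linear models are glued together. Hill and Ye~\cite{HY} replace the local models by one learned chart. They train an encoder and a decoder with a reconstruction loss, a tangent-bundle penalty and an inverse-consistency penalty. They then regress a latent drift and a latent covariance on targets obtained by applying It\^o's formula to the encoder. All five losses are mean-square errors, and they can be estimated on held-out data. One would like to know that a simulator with small losses has nearly the right paths.

The theory in~\cite{HY} stops short of this. It gives weak convergence, without a rate, when the decoders converge in $W^{2,\infty}$ and the latent coefficients converge uniformly. Its authors point out that training does not supply the first hypothesis, and ask for a weaker sufficient condition \cite[Appendix~A]{HY}. The second hypothesis matters as well. A mean-square loss allows the fitted covariance to be wrong by order one on a set of small volume. Such an error can steer the simulated process into that very set. There the encoder Hessian converts it into a drift error that the drift loss does not see.

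Available stability estimates for SDEs do not describe this situation sharply. Galeati and Ling~\cite{GL} bound the path error linearly by $L^p$ distances between coefficients. They need $p>d$ for the diffusion coefficients, and gradient bounds in $L^{p'}$, $p'>d$, for both of them. The density estimates of~\cite{KKM} use H\"older norms, and the passage-time bounds of~\cite{ZLM} concern learned drifts. For rough covariances the closest work is Krylov's theory of drifts in $L^d$~\cite{Kry}, which extends that of Fabes and Stroock~\cite{FS}. It proves qualitative stability. It also bounds occupation integrals by $L^{d_0}$ norms, where $d_0<d$ depends on the ellipticity. Interpolating these bounds against a mean-square error gives a rate whose exponent deteriorates with the dimension and the conditioning. We use Krylov's reverse H\"older inequality as an input and obtain the optimal exponent.

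\medskip
\noindent\textbf{Contributions.}
Throughout, $d\ge2$, the true diffusion is smooth and uniformly elliptic in one chart, the losses are population losses, and the models are well conditioned in the sense of Section~\ref{sec:setup}.
\begin{enumerate}[leftmargin=*]
\item \emph{A certificate at the exponent $d$} (Theorem~\ref{thm:cert}, Corollary~\ref{cor:mfpt}). If the encoder Hessian and the learned drift are bounded in $L^d$, a small total loss $\cL$ controls the paths over a finite horizon, until they leave an interior subdomain. It also controls capped radial first-passage times at small radii. The rate is $\cL^{1/2}$ for initial laws with bounded density, and $\cL^{1/d}$ from a fixed point if $d\ge3$. Both path exponents are optimal. No bound on the decoder Hessian or on derivatives of the learned coefficients is used.
\item \emph{Complete failure below $d$} (Theorems~\ref{thm:flex} and~\ref{thm:freeze}). For each $p<d$, every smooth nondegenerate diffusion on the subdomain is a limit of simulators whose losses tend to zero and whose charts converge in $C^1\cap W^{2,p}$. The conditioning in this construction depends on $p$. For latent Brownian motion, a second construction has fixed conditioning, works for all $p<d$ at once, and produces a simulator that stops moving.
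\item \emph{A stability estimate for SDEs} (Theorem~\ref{thm:stab}). Perturb a smooth elliptic SDE on a bounded set, keeping the covariance uniformly elliptic and the drift bounded in $L^d$. For initial laws with bounded density and small coefficient errors, the path error is at most a constant times the $L^2$ error of the coefficients, in every dimension $d\ge2$.
\end{enumerate}

\noindent\textbf{Outline.}
Section~\ref{sec:setup} writes the simulator in the true coordinates. Section~\ref{sec:stab} proves the stability estimate, and Section~\ref{sec:cert} deduces the certificate. Section~\ref{sec:fail} constructs the counterexamples. Section~\ref{sec:discussion} discusses what remains open.

\section{Learned Dynamics in True Coordinates}\label{sec:setup}

We write $A:B=\tr(A^\top B)$, use the Frobenius norm for matrices, and let $\norm{\cdot}_p$ be the norm of $L^p(\Rd)$. The mean of $f$ over a ball $B$ is $\avg{f}_B$, and $kB$ is the concentric ball with $k$ times the radius.

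\begin{assumption}[True dynamics]\label{ass:true}
Let $d\ge2$. The maps $\phi_\star:\Rd\to\RD$ and $\pi_\star:\RD\to\Rd$ have bounded derivatives of every positive order, and $\pi_\star\circ\phi_\star=\id$. The true process is $X=\phi_\star(Y)$, where $Y$ has generator
\[
L=\tfrac12\,a:\nabla^2+\beta\cdot\nabla .
\]
Here $a\in C_b^\infty$ is uniformly positive definite and $\beta\in C_c^\infty$. The data region $\Om\subset\Rd$ is open, bounded and convex, and $U$ is a nonempty open set with $\bar U\subset\Om$.
\end{assumption}

This assumption is in force throughout. Only values on $\Om$ enter the losses, so its global form is a convenience. Any smooth Monge patch over $\bar\Om$ with smooth elliptic coefficients can be extended to satisfy it. The ambient coefficients are $b=L\phi_\star$ and $\Lambda=D\phi_\star\,a\,D\phi_\star^\top$.

\subsection{Models and losses}

A \emph{model} consists of smooth maps $\pi:\RD\to\Rd$ and $\phi:\Rd\to\RD$, a smooth latent drift $\hat\mu$, and a smooth latent covariance $\hat\Sigma$. Its \emph{simulator} is $\hat X=\phi(\hat Z)$, where $\hat Z$ has drift $\hat\mu$ and covariance $\hat\Sigma$ and starts at $\pi(X_0)$.

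Let $\psi=\pi\circ\phi_\star$ be the encoder restricted to the manifold. For $y\in\Om$ put $x=\phi_\star(y)$ and $z=\psi(y)$. The encoder-pullback targets of~\cite{HY} are
\[
D\pi\,b+\tfrac12\Lambda:\nabla^2\pi=L\psi,
\qquad
D\pi\,\Lambda\,D\pi^\top=D\psi\,a\,D\psi^\top .
\]
Let $P$ and $P_\phi$ be the orthogonal projectors onto the ranges of $D\phi_\star(y)$ and $D\phi(z)$, and let $g=D\phi(z)^\top D\phi(z)$. The population losses are
\begin{gather*}
\cL_R=\int_\Om|\phi(z)-x|^2dy,\qquad
\cL_T=\tfrac12\int_\Om|P_\phi-P|^2dy,\qquad
\cL_F=\int_\Om|D\pi(x)D\phi(z)-I|^2dy,\\
\cL_\mu=\int_\Om|\hat\mu(z)-L\psi(y)|_g^2\,dy,\qquad
\cL_\Sigma=\int_\Om\tr\Bigl(\bigl(g\,[\hat\Sigma(z)-D\psi\,a\,D\psi^\top]\bigr)^2\Bigr)dy,
\end{gather*}
and $\cL$ is their sum.

A model is \emph{$K$-conditioned} if, for all $y\in\Om$, we have $|D\pi(x)|\le K$ and the singular values of $D\psi(y)$, $D\phi(z)$ and $\hat\Sigma(z)$ lie in $[K^{-1},K]$. The class $\cH_p(K)$ consists of the $K$-conditioned models with
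\[
\norm{\nabla^2\psi}_{L^p(\Om)}+\norm{\hat\mu\circ\psi}_{L^p(\Om)}\le K .
\]
The two terms belong together, since an $L^p$ bound on $\nabla^2\psi$ bounds the drift target $L\psi$ in $L^p$.

Constants $C,c>0$ may depend on $K$, on the objects in Assumption~\ref{ass:true}, on a fixed time horizon $T$, and on the exponent $\kappa$ below. They never depend on the model.

\subsection{Two consequences of the losses}

\begin{lem}[Pulled-back generator]\label{lem:pull}
For a $K$-conditioned model define, on $\Om$,
\begin{equation}\label{eq:pull}
\begin{gathered}
e=\hat\mu\circ\psi-L\psi,\qquad
\hat a=D\psi^{-1}(\hat\Sigma\circ\psi)D\psi^{-\top},\\
\hat\beta=\beta+D\psi^{-1}\bigl[e-\tfrac12(\hat a-a):\nabla^2\psi\bigr].
\end{gathered}
\end{equation}
Let $\hat Y$ have covariance $\hat a$ and drift $\hat\beta$, with $\hat Y_0=Y_0\in U$. Then $\psi(\hat Y)$ is a realization of $\hat Z$ until $\hat Y$ leaves $U$. Moreover $cI\le\hat a\le CI$ and
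\[
\norm{e}_{L^2(\Om)}^2+\norm{\hat a-a}_{L^2(\Om)}^2\le C(\cL_\mu+\cL_\Sigma).
\]
\end{lem}

\begin{proof}
By It\^o's formula, $\psi(\hat Y)$ has covariance $D\psi\,\hat a\,D\psi^\top=\hat\Sigma\circ\psi$ and drift $D\psi\,\hat\beta+\frac12\hat a:\nabla^2\psi=L\psi+e=\hat\mu\circ\psi$. The bounds follow from the conditioning and from $\tr((gA)^2)=|g^{1/2}Ag^{1/2}|^2$ for symmetric $A$.
\end{proof}

The term $(\hat a-a):\nabla^2\psi$ in~\eqref{eq:pull} is the source of the threshold. The drift loss measures only $e$.

\begin{lem}[Round-trip residual]\label{lem:round}
For a $K$-conditioned model with $\cL\le1$, the residual $R=\phi\circ\psi-\phi_\star$ satisfies
\[
\norm{R}_{W^{1,\infty}(\Om)}\le C,\qquad
\norm{R}_{H^1(\Om)}^2\le C(\cL_R+\cL_T+\cL_F).
\]
\end{lem}

\begin{proof}
We have $DR=(D\phi\,D\pi-I)P\,D\phi_\star$. Since $P_\phi=D\phi\,g^{-1}D\phi^\top$,
\[
(D\phi\,D\pi-I)P=(D\phi\,D\pi-I)(P-P_\phi)+D\phi\,(D\pi\,D\phi-I)\,g^{-1}D\phi^\top .
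\]
This gives the $H^1$ bound. Also $|DR|\le C$ and $\norm{R}_{L^2(\Om)}\le1$, so $|R|\le C$ on the convex set $\Om$.
\end{proof}

\section{Stability under Rough Perturbations}\label{sec:stab}

This section concerns two diffusions on $\Rd$ and makes no reference to autoencoders.

\begin{assumption}[Perturbation]\label{ass:pert}
The operator $\hat L=\frac12\hat a:\nabla^2+\hat\beta\cdot\nabla$ has smooth coefficients, $K^{-1}I\le\hat a\le KI$, and
\[
|\hat a-a|\le m,\qquad|\hat\beta-\beta|\le\Gamma m .
\]
Here $m$ is continuous with support in $\Om$, $0\le m\le K$, and $\Gamma\ge0$ satisfies $\norm{\Gamma}_d\le K$.
\end{assumption}

\begin{assumption}[Initial law]\label{ass:init}
One of the following holds.
\begin{enumerate}[label=\textup{(\Alph*)},nosep]
\item $Y_0$ has a density bounded by $K$. Put $\kappa=\frac12$.
\item $Y_0=y_0$ is deterministic. Put $\kappa=\frac1d$ if $d\ge3$, and fix any $\kappa\in(\frac14,\frac12)$ if $d=2$.
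\end{enumerate}
\end{assumption}

We couple the two diffusions through one Brownian motion:
\begin{equation}\label{eq:couple}
dY=\beta(Y)\,dt+a^{1/2}(Y)\,dW,\qquad
d\hat Y=\hat\beta(\hat Y)\,dt+\hat a^{1/2}(\hat Y)\,dW,\qquad \hat Y_0=Y_0 .
\end{equation}

\begin{thm}[Mean-square stability]\label{thm:stab}
Under Assumptions~\ref{ass:pert} and~\ref{ass:init} there are $C,\epsilon_0>0$ such that, if $\norm{m}_2\le\epsilon$ and $0<\epsilon\le\epsilon_0$, then
\[
\E\sup_{t\le T}|\hat Y_t-Y_t|+\E\int_0^T\bigl((1+\Gamma)m\bigr)(\hat Y_t)\,dt\le C\epsilon^{2\kappa}.
\]
\end{thm}

For example, suppose that $\hat a-a$ and $\hat\beta-\beta$ are supported in $\Om$ and that $\norm{\hat\beta-\beta}_d$ is bounded. Take $m=|\hat a-a|+\min\{1,|\hat\beta-\beta|\}$ and $\Gamma=1_\Om(1+|\hat\beta-\beta|)$. In case (A) the path error is then at most $C(\norm{\hat a-a}_2+\norm{\hat\beta-\beta}_2)$, once this quantity is small.

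The difficulty is that the errors are integrated along $\hat Y$, whose occupation density need not be bounded in $L^2$ when $d\ge3$. We average this density at the smallest scale on which the perturbation has small mean. Above that scale we compare with $L$, and below it we use a reverse H\"older inequality. The choice of scale by a maximal function is in the spirit of Caffarelli's perturbation method~\cite{Caf}.

\subsection{Occupation densities at a variable scale}

For $\lambda\ge1$ define $\hat G$ by $\int f\hat G=\E\int_0^\infty e^{-\lambda t}f(\hat Y_t)\,dt$, and define $G$ in the same way from $Y$. We fix $\lambda$ large, depending only on $L$, so that two classical facts hold. First, for $\theta\in\{4/3,\,2d/3\}$,
\begin{equation}\label{eq:CZ}
\norm{(\lambda-L)^{-1}f}_{W^{2,\theta}(\Rd)}\le C\norm{f}_\theta;
\end{equation}
see~\cite{KryBook}. Second, the Gaussian upper bound for the transition density of $Y$~\cite{Fri} gives
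\begin{equation}\label{eq:G}
G\le C\ \text{ in case (A)},\qquad G(y)\le C|y-y_0|^{-\alpha}\ \text{ in case (B)}.
\end{equation}
Here $\alpha=d-2$ if $d\ge3$, and $\alpha=1-2\kappa\in(0,\frac12)$ if $d=2$.

The only fact we need about the perturbed process is the following. It applies because $\norm{\hat\beta}_d\le\norm{\beta}_d+K^2$.

\begin{lem}[Krylov {\cite[Theorem~2.3]{Kry}}]\label{lem:RH}
There are $s\in(1,d)$ and $C$, depending only on $d$, $\lambda$, the ellipticity bounds of $\hat a$ and a bound on $\norm{\hat\beta}_d$, such that
\[
\avg{f\hat G}_B\le C\avg{f^s}_B^{1/s}\,\avg{\hat G}_{2B}
\]
for every ball $B$ of radius at most $\frac12$ and every $f\ge0$.
\end{lem}

In~\cite{Kry} this is stated in dual form, for $\lambda=1$ and a deterministic starting point. A linear time change and integration over the starting point give the form above.

Fix a finite $k\ge2s$ with $1/k+1/d\le1/s$. Given a positive function $r$ on $\Rd$, write
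\[
B_x=B(x,r(x)),\qquad
\tilde m(x)=\avg{m^k}_{B_x}^{1/k},\qquad
\tilde\Gamma(x)=\avg{\Gamma^d}_{B_x}^{1/d}.
\]
Let $\cM$ be the uncentered Hardy--Littlewood maximal operator.

\begin{lem}[Choice of scale]\label{lem:scale}
Let $\delta\in(0,1)$ and $\norm{m}_2\le\epsilon$, with $\epsilon>0$ small enough in terms of $\delta$. There is a $\frac1{20}$-Lipschitz function $r\le\frac1{10}$ with $\inf r>0$ such that
\[
\norm{\tilde m}_\infty\le C\delta^{1/k},\qquad
\norm{\tilde m}_2\le C\epsilon/\delta,\qquad
\norm{\tilde\Gamma}_d\le C,
\]
and, for all $f\ge0$,
\begin{equation}\label{eq:fubini}
c\int f\le\int\avg{f}_{B_x}\,dx\le C\int f .
\end{equation}
The constants do not depend on $\delta$.
\end{lem}

\begin{proof}
The open set $\cO=\{\cM m>\delta\}$ has measure at most $C\epsilon^2/\delta^2$. For small $\epsilon$ it contains no ball of radius one. For $0<h\le\frac1{20}$ put
\[
r(x)=h+\tfrac1{20}\dist(x,\cO^c).
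\]
If $|x-y|\le10r(x)$, then $r(x)/2\le r(y)\le2r(x)$. Fubini's theorem now gives~\eqref{eq:fubini}, and hence the bound on $\tilde\Gamma$.

The ball $20B_x$ meets $\cO^c$, so $\avg{m}_{B_x}\le20^d\delta$. Since $m\le K$, this bounds $\norm{\tilde m}_\infty$.

Finally, $\tilde m\le K$ on $\cO$. On $\cO^c$ we have $r=h$, so $\tilde m\to m$ uniformly there as $h\to0$, with supports in a fixed bounded set. Therefore $\norm{\tilde m}_2\le K|\cO|^{1/2}+2\epsilon$ for small $h$.
\end{proof}

Fix a smooth $\zeta$ with $1_{B(0,2)}\le\zeta\le1_{B(0,3)}$ and put
\[
\cS f(x)=r(x)^{-d}\int\zeta\Bigl(\frac{y-x}{r(x)}\Bigr)f(y)\,dy .
\]
Lemma~\ref{lem:RH} and H\"older's inequality give, at every $x$,
\begin{equation}\label{eq:local}
\avg{m\hat G}_{B_x}\le C\tilde m\,\cS\hat G,\qquad
\avg{m^2\hat G}_{B_x}\le C\tilde m^2\,\cS\hat G,\qquad
\avg{\Gamma m\hat G}_{B_x}\le C\tilde\Gamma\tilde m\,\cS\hat G .
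\end{equation}

\begin{lem}[Comparison of averaged densities]\label{lem:compare}
One can fix $\delta\ge c$ in Lemma~\ref{lem:scale} so that $w=\cS(\hat G-G)$ satisfies
\[
\norm{w}_q\le C\norm{\tilde m\,\cS G}_q
\qquad\text{for } q\in\Bigl\{4,\ \frac{2d}{2d-3}\Bigr\}.
\]
\end{lem}

\begin{proof}
The constants in this proof are independent of $\delta$ until the last step. Since $G,\hat G\in L^1$ and $\inf r>0$, the function $w$ is bounded and integrable. So $\norm{w}_q<\infty$. The conjugate exponent $\theta$ of $q$ is $4/3$ or $2d/3$, and lies in $(1,d)$.

\smallskip\noindent\textbf{Step 1: a dual problem.}
Take $f\in C_c^\infty$ with $\norm{f}_\theta\le1$, and let
\[
f^*(y)=\int f(x')\,r(x')^{-d}\zeta\Bigl(\frac{y-x'}{r(x')}\Bigr)dx'\in C_c^\infty .
\]
If $y\in2B_x$, only points with $|x'-x|<3r(x')+2r(x)$ contribute. They lie in $6B_x$, where $r$ is comparable to $r(x)$. Hence
\begin{equation}\label{eq:fstar}
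\sup_{2B_x}\bigl(|f^*|+r(x)|\nabla f^*|\bigr)\le C\avg{|f|}_{6B_x}.
\end{equation}
In particular $|f^*|\le C\cM f$, so $\norm{f^*}_\theta\le C$.

Let $u=(\lambda-L)^{-1}f^*$, which is bounded with bounded derivatives. By~\eqref{eq:CZ}, the function $F=|f|+|u|+|\nabla u|+|\nabla^2u|$ satisfies $\norm{F}_\theta\le C$. It\^o's formula gives $\int\hat G(\lambda-\hat L)u=\E u(Y_0)=\int Gf^*$. Therefore
\begin{equation}\label{eq:dual}
\int fw=\int f^*(\hat G-G)=\int\hat G\,(\hat L-L)u .
\end{equation}

\noindent\textbf{Step 2: pointwise bounds on $B_x$.}
Write $r=r(x)$. Let $l$ be the affine function with the same mean and mean gradient as $u$ on $2B_x$. Poincar\'e's inequality gives $\avg{|u-l|}_{2B_x}\le Cr^2\avg{F}_{2B_x}$. By~\eqref{eq:fstar}, the function $f_1=(\lambda-L)(u-l)=f^*-\lambda l+\beta\cdot\nabla l$ satisfies
\[
\sup_{2B_x}(|f_1|+r|\nabla f_1|)\le C\avg{F}_{6B_x}.
\]
The local maximum principle and the interior Schauder estimate for $L$ \cite[Theorems~9.20 and~6.2]{GT} give
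\[
\sup_{B_x}|\nabla^2u|
\le C\Bigl(r^{-2}\avg{|u-l|}_{2B_x}+\sup_{2B_x}(|f_1|+r|\nabla f_1|)\Bigr)
\le C\avg{F}_{6B_x}\le C\cM F(x).
\]
It follows that
\[
\sup_{B_x}|\nabla u|\le\avg{|\nabla u|}_{B_x}+Cr\avg{F}_{6B_x}\le CF_1(x),
\qquad F_1=\cM(\nabla u)+|\cdot|^{1-d}*F .
\]
Let $1/\theta^*=1/\theta-1/d$. The Sobolev, maximal and Hardy--Littlewood--Sobolev inequalities give $\norm{\cM F}_\theta+\norm{F_1}_{\theta^*}\le C$.

\smallskip\noindent\textbf{Step 3: absorption.}
We have $|(\hat L-L)u|\le m|\nabla^2u|+\Gamma m|\nabla u|$. Apply~\eqref{eq:fubini} and~\eqref{eq:local} to~\eqref{eq:dual}. Since $1/q+1/d+1/\theta^*=1$,
\[
\Bigl|\int fw\Bigr|\le C\int\tilde m\,\cS\hat G\,\bigl(\cM F+\tilde\Gamma F_1\bigr)\le C\norm{\tilde m\,\cS\hat G}_q .
\]
Take the supremum over $f$ and use $\cS\hat G=\cS G+w$. This gives
\[
\norm{w}_q\le C\norm{\tilde m\,\cS G}_q+C\delta^{1/k}\norm{w}_q .
\]
Choose $\delta$ so that $C\delta^{1/k}=\frac12$, enlarging $C$ if necessary.
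\end{proof}

\subsection{Proof of the stability estimate}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Fix $\delta$ as in Lemma~\ref{lem:compare}, and then $\epsilon_0<\frac12$ as in Lemma~\ref{lem:scale}. Thus $\tilde m\le C$ and $\norm{\tilde m}_2\le C\epsilon$. Put $d'=d/(d-1)$. By~\eqref{eq:fubini} and~\eqref{eq:local},
\[
J_1:=\int\Gamma m\,\hat G\le C\norm{\tilde m\,\cS\hat G}_{d'},
\qquad
J_2:=\int m^2\hat G\le C\int\tilde m^2\,\cS\hat G .
\]
We claim that $J_1+J_2^{1/2}\le C\epsilon^{2\kappa}$.

\smallskip\noindent\textbf{Case (A).}
Here $\cS G\le C$. Lemma~\ref{lem:compare} with $q=4$ gives $\norm{w}_4\le C\norm{\tilde m}_4$. Since $\norm{\tilde m}_4^2\le\norm{\tilde m}_\infty\norm{\tilde m}_2\le C\epsilon$,
\[
\norm{\tilde m\,\cS\hat G}_2\le C\norm{\tilde m}_2+\norm{\tilde m}_4\norm{w}_4\le C\epsilon .
\]
The support of $\tilde m$ lies in a fixed bounded set and $d'\le2$, so $J_1\le C\epsilon$. By Cauchy--Schwarz, $J_2\le C\epsilon^2$.

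\smallskip\noindent\textbf{Case (B).}
Put $\varrho=\epsilon^{2/d}$, so that $\norm{\tilde m}_j\le C\varrho^{d/j}$ for all $j\ge2$. Since $\alpha<d$, \eqref{eq:G} gives $\cS G(x)\le C|x-y_0|^{-\alpha}$. Let $q=2d/(2d-3)$. We first show that
\begin{equation}\label{eq:weighted}
\norm{\tilde m\,\cS G}_j\le C\varrho^{d/j-\alpha}\quad(j=d',\,q),
\qquad
\int\tilde m^2\,\cS G\le C\varrho^{d-\alpha}.
\end{equation}
On $B(y_0,\varrho)$ use $\tilde m\le C$ and $\alpha j<d$. Outside this ball, the bound $\cS G\le C\varrho^{-\alpha}$ handles the last integral and the case $j\ge2$. If $j<2$, then $d\ge3$. In that case apply H\"older's inequality with exponents $2$ and $i$, where $1/i=1/j-1/2\le(d-2)/(2d)<\alpha/d$. This gives $C\varrho^{d/2}\varrho^{d/i-\alpha}$ and proves~\eqref{eq:weighted}.

Lemma~\ref{lem:compare} now gives $\norm{w}_q\le C\varrho^{d/q-\alpha}$. With $\theta=2d/3$,
\[
\norm{\tilde mw}_{d'}\le\norm{\tilde m}_{2d}\norm{w}_q\le C\varrho^{d-1-\alpha},
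\qquad
\int\tilde m^2|w|\le\norm{\tilde m}_{2\theta}^2\norm{w}_q\le C\varrho^{d-\alpha}.
\]
Hence $J_1+J_2^{1/2}\le C(\varrho^{d-1-\alpha}+\varrho^{(d-\alpha)/2})\le C\epsilon^{2\kappa}$, as claimed.

\smallskip\noindent\textbf{Path error.}
Since $\int m\hat G\le J_2^{1/2}$, the claim bounds the occupation integral in the theorem. For the paths, write $\Delta=\hat Y-Y$ as
\[
\Delta_t=\int_0^t[\beta(\hat Y)-\beta(Y)]\,dt'+\int_0^t[a^{1/2}(\hat Y)-a^{1/2}(Y)]\,dW+N_t,
\]
where $dN=(\hat\beta-\beta)(\hat Y)\,dt+(\hat a^{1/2}-a^{1/2})(\hat Y)\,dW$. Ellipticity gives $|\hat a^{1/2}-a^{1/2}|\le Cm$. By Doob's inequality, $\E\sup_{t\le T}|N_t|\le C(J_1+J_2^{1/2})$.

The true coefficients are Lipschitz. On an interval $I=[t_0,t_0+t_1]\subset[0,T]$, the Burkholder--Davis--Gundy inequality therefore gives
\[
\E\sup_I|\Delta|\le\E|\Delta_{t_0}|+C(t_1+\sqrt{t_1})\,\E\sup_I|\Delta|+2\,\E\sup_{t\le T}|N_t| .
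\]
Choose $t_1$ so that the middle term can be absorbed, and iterate.
\end{proof}

\section{Certification Theory}\label{sec:cert}

We now combine Theorem~\ref{thm:stab} with the two lemmas of Section~\ref{sec:setup}. The simulator is realized as $\hat X=\phi(\psi(\hat Y))$ and coupled to $X$ through~\eqref{eq:couple}.

\subsection{From losses to paths}

\begin{thm}[The losses certify the paths]\label{thm:cert}
Let $Y_0\in U$ satisfy Assumption~\ref{ass:init}, and let $\tau$ be the first time that $Y$ or $\hat Y$ leaves $U$. There are $C,\cL_0>0$ such that every model in $\cH_d(K)$ with $\cL\le\cL_0$ satisfies
\[
\E\sup_{t\le T\wedge\tau}|\hat X_t-X_t|\le C\cL^{\kappa}.
\]
\end{thm}

\begin{proof}
If $\cL=0$, the two processes coincide up to time $\tau$. Otherwise let $\epsilon=\cL^{1/2}$. Fix $\chi\in C_c^\infty(\Om)$ with $0\le\chi\le1$ and $\chi=1$ on $\bar U$. Replace the coefficients in~\eqref{eq:pull} by $a+\chi(\hat a-a)$ and $\beta+\chi(\hat\beta-\beta)$. This defines $\hat Y$ for all time and changes nothing before it leaves $U$. Put
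\[
m=\chi\bigl(|\hat a-a|+\min\{1,|e|\}\bigr),\qquad
\Gamma=C1_\Om\bigl(1+|e|+|\nabla^2\psi|\bigr).
\]
We have $|e|\le(1+|e|)\min\{1,|e|\}$, and $\norm{e}_{L^d(\Om)}\le C$ on $\cH_d(K)$. So Assumption~\ref{ass:pert} holds with a larger $K$, and $\norm{m}_2\le C\epsilon$ by Lemma~\ref{lem:pull}. Thus Theorem~\ref{thm:stab} applies.

By Lemma~\ref{lem:round}, $R_0=\chi R$ is $C$-Lipschitz on $\Rd$ and $\norm{R_0}_{H^1}\le C\epsilon$. While $\hat Y\in\bar U$ we have $\hat X=\phi_\star(\hat Y)+R_0(\hat Y)$. It therefore suffices to prove
\begin{equation}\label{eq:Xi}
\E\,\Xi\le C\epsilon^{2\kappa},\qquad
\Xi:=\sup_{t\le T}\bigl(|\hat Y_t-Y_t|+|R_0(\hat Y_t)|\bigr).
\end{equation}
Since $|R_0(\hat Y)|\le|R_0(Y)|+C|\hat Y-Y|$, only $\E\sup_{t\le T}|R_0(Y_t)|$ remains to be bounded.

In case (B), use $|R_0|\le C|\cdot|^{1-d}*|DR_0|$ and split the convolution at radius $\epsilon^{2/d}$. Use $|DR_0|\le C$ on the inner part and Cauchy--Schwarz on the outer part. This gives
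\begin{equation}\label{eq:Rsup}
\norm{R_0}_\infty\le C\epsilon^{2/d}\quad(d\ge3),\qquad
\norm{R_0}_\infty\le C\epsilon\sqrt{\log(1/\epsilon)}\quad(d=2),
\end{equation}
which is enough.

In case (A), let $Y'$ have generator $\frac12\dv(a\nabla\,\cdot)$, and start it from Lebesgue measure, for which it is reversible. The Lyons--Zheng decomposition \cite[Theorem~5.7.1]{FOT} reads
\[
R_0(Y'_t)=R_0(Y'_0)+\tfrac12M_t-\tfrac12(\bar M_T-\bar M_{T-t}).
\]
Here $M$ and $\bar M$ are martingales for the forward and the reversed process. Each has second moment $T\int\tr(DR_0\,a\,DR_0^\top)$ at time $T$. Doob's inequality gives
\[
\int\E_y\sup_{t\le T}|R_0(Y'_t)|^2\,dy\le C\norm{R_0}_{H^1}^2 .
\]
The drifts of $Y$ and $Y'$ differ by a bounded field, so the Girsanov density has bounded second moment. Cauchy--Schwarz and the bound on the density of $Y_0$ give $\E\sup_{t\le T}|R_0(Y_t)|\le C\epsilon$.
\end{proof}

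\noindent\textbf{Optimality of the exponents.}
Take $K$ large, keep the true encoder and coefficients, and change only the decoder. Translating it by a vector of length $\varrho$ gives $\cL=|\Om|\varrho^2$ and $|\hat X_0-X_0|=\varrho$. So the exponent $\frac12$ cannot be increased. Adding instead a bump of radius $\varrho$ and height $c\varrho$ at $y_0$ gives $\cL\le C\varrho^d$ and $|\hat X_0-X_0|=c\varrho$. So the exponent $\frac1d$ in case (B) cannot be increased.

\medskip
\noindent\textbf{Role of the two penalties.}
Both geometric penalties of~\cite{HY} are needed for the exponent $\frac12$. Take a flat patch with its linear encoder and exact coefficients, and let $0\in U$. Add $\varrho\,\zeta_1(y_1/\varrho)\,v$ to the decoder, where $\zeta_1$ is a bump with $|\zeta_1'|\le\frac12$ and $v$ is a unit vector. Then $\cL_R\le C\varrho^3$ and $\cL_\mu=\cL_\Sigma=0$. The path crosses the slab $|y_1|\le C\varrho$ with probability bounded below, so the error in Theorem~\ref{thm:cert} is at least $c\varrho$. A tangent $v$ gives $\cL_T=0$, and a normal $v$ gives $\cL_F=0$. Deleting either penalty from $\cL$ therefore limits the exponent to at most $\frac13$.

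\subsection{From paths to first-passage times}

As in~\cite{HY}, define
\[
\tau_r=\inf\{t:|X_t-X_0|\ge r\}\wedge T,\qquad
\hat\tau_r=\inf\{t:|\hat X_t-X_0|\ge r\}\wedge T .
\]
Let $V\subset U$ be compact and put $W_{y_0}(y)=|\phi_\star(y)-\phi_\star(y_0)|^2$. Call $r>0$ \emph{admissible} if, for every $y_0\in V$, the set $\{W_{y_0}\le r^2\}$ lies in $U$ and contains no critical point of $W_{y_0}$ other than $y_0$. All small radii are admissible. The next proof uses a barrier argument of the kind found in~\cite{BGG}.

\begin{cor}[Passage times]\label{cor:mfpt}
In Theorem~\ref{thm:cert}, suppose that $Y_0\in V$ and that $r$ is admissible. With $C$ and $\cL_0$ depending also on $r$ and $V$,
\[
\E|\hat\tau_r-\tau_r|\le C\cL^\kappa .
\]
\end{cor}

\begin{proof}
By compactness some $r'>r$ is admissible. Write $W=W_{Y_0}$. We have
\[
Le^{nW}=ne^{nW}\bigl(LW+\tfrac n2\nabla W^\top a\nabla W\bigr),
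\]
and $LW=\tr\Lambda>0$ at the only critical point. So there are constants $n$ and $C_1$, uniform over $V$, such that $u=C_1(e^{nr^2}-e^{nW})$ satisfies $Lu\le-1$ on $\{W\le r'^2\}$.

By~\eqref{eq:Rsup}, $\norm{R_0}_\infty<\min\{r,r'-r\}$ when $\cL_0$ is small. Then $\hat Y$ stays in $\{W\le r'^2\}\subset U$ up to time $\hat\tau_r$.

Let $\sigma=\tau_r\wedge\hat\tau_r$. If $\sigma<T$, one of $X_\sigma$ and $\hat X_\sigma$ is at distance $r$ from $X_0$, so $|u(Y_\sigma)|+|u(\hat Y_\sigma)|\le C\,\Xi$. Also $u(Y_{\tau_r})\ge0$ and $u(\hat Y_{\hat\tau_r})\ge-C\,\Xi$. It\^o's formula gives
\begin{align*}
\E(\tau_r-\sigma)&\le\E\bigl[u(Y_\sigma)-u(Y_{\tau_r})\bigr],\\
\E(\hat\tau_r-\sigma)&\le\E\bigl[u(\hat Y_\sigma)-u(\hat Y_{\hat\tau_r})\bigr]+C\,\E\int_0^T\bigl((1+\Gamma)m\bigr)(\hat Y_t)\,dt .
\end{align*}
Both brackets vanish when $\sigma=T$ and are at most $C\,\Xi$ otherwise. Add the two inequalities and use~\eqref{eq:Xi} and Theorem~\ref{thm:stab}.
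\end{proof}

\section{Failure below the Critical Exponent}\label{sec:fail}

We now show that $L^d$ cannot be replaced by any $L^p$ with $p<d$. The examples have exact autoencoders. Let $\psi$ be a diffeomorphism of $\Rd$ and $\hat a$ a smooth elliptic matrix field. The \emph{exact model} of $(\psi,\hat a)$ is
\[
\pi=\psi\circ\pi_\star,\qquad
\phi=\phi_\star\circ\psi^{-1},\qquad
\hat\mu=(L\psi)\circ\psi^{-1},\qquad
\hat\Sigma=(D\psi\,\hat a\,D\psi^\top)\circ\psi^{-1}.
\]
It satisfies $\pi\circ\phi=\id$ and $\cL_R=\cL_T=\cL_F=\cL_\mu=0$. If it is $K$-conditioned, then $\cL_\Sigma\le C|\Om\cap\{\hat a\ne a\}|$. Its simulator is $\phi_\star(\hat Y)$, where by~\eqref{eq:pull} the process $\hat Y$ has covariance $\hat a$ and drift
\begin{equation}\label{eq:exactdrift}
\hat\beta=\beta-\tfrac12D\psi^{-1}\bigl[(\hat a-a):\nabla^2\psi\bigr].
\end{equation}

\begin{thm}[Every diffusion is a limit]\label{thm:flex}
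Let $1\le p<d$. There is a constant $K$, depending only on $p$ and the true dynamics, with the following property. Let $\nu$ be any initial law, and let $L'=\frac12a':\nabla^2+\beta'\cdot\nabla$ have smooth coefficients on $\Om$, with $a'$ positive definite. Then there are exact models in $\cH_p(K)$ such that
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\cL_R=\cL_T=\cL_F=\cL_\mu=0$ and $\cL_\Sigma\to0$;
\item $\psi_n\to\id$ and $\phi_n\to\phi_\star$ in $W^{2,p}(\Om)$, and in $C^{1,\alpha}(\bar\Om)$ for every $\alpha<1$;
\item when $Y_0\sim\nu$, the simulators converge in law on $C([0,T];\RD)$ to $\phi_\star(Y')$, where $Y'$ is a diffusion with initial law $\nu$ whose generator equals $L'$ on $U$.
\end{enumerate}
\end{thm}

The proof first produces an arbitrary drift, and then uses drifts to produce an arbitrary covariance. Both steps use the following classical form of periodic homogenization~\cite{BLP}. We recall its short proof.

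\begin{lem}[Averaging]\label{lem:avg}
Let $\mathsf a$, $\mathsf b$ and $\rho$ be $C_b^\infty$ functions of $(y,\xi)\in\Rd\times\Rd/\Z^d$. Suppose that $\mathsf a$ is symmetric and uniformly positive definite, $\rho>0$, $\int\rho\,d\xi=1$ and $\nabla_\xi^2:(\rho\,\mathsf a)=0$. Let $Y^\ell$ be diffusions whose covariance and drift differ uniformly by $o(1)$ from $\mathsf a(y,y/\ell)$ and $\mathsf b(y,y/\ell)$ as $\ell\to0$, and let $Y_0^\ell\Rightarrow\nu$. Then $Y^\ell$ converges in law to the diffusion with covariance $\int\rho\,\mathsf a\,d\xi$, drift $\int\rho\,\mathsf b\,d\xi$ and initial law $\nu$.
\end{lem}

\begin{proof}
The coefficients are bounded, so the laws are tight. Let $\bar L$ be the averaged generator and $f\in C_c^\infty$. By the Fredholm alternative, the cell equation
\[
\tfrac12\mathsf a:\nabla_\xi^2f_1=\bar Lf-\tfrac12\mathsf a:\nabla^2f-\mathsf b\cdot\nabla f
\]
has a solution with mean zero in $\xi$. It is smooth in $(y,\xi)$ and compactly supported in $y$. The generator of $Y^\ell$ maps $f+\ell^2f_1(y,y/\ell)$ to $\bar Lf+o(1)$, uniformly. So every limit point solves the martingale problem for $\bar L$, which is well posed~\cite{SV}.
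\end{proof}

\subsection{Prescribing the drift}\label{ssec:drift}

We use a smoothed version of the radial operators of Gilbarg--Serrin and Pucci~\cite{GS,Puc}. Fix $\gamma\in(d-2,d-1)$ and $0<4\delta\le\eta$. Let $\omega:[0,\infty)\to[0,1]$ be smooth, supported in $[\delta/2,\eta]$ and equal to one on $[\delta,\eta/2]$, with its restriction to $[\eta/2,\infty)$ independent of $\delta$. For $r=|\xi|$ and $\bm n=\xi/r$, set
\begin{equation}\label{eq:radial}
\begin{gathered}
s(r)=\exp\Bigl(\gamma\int_r^\infty\omega(t)\frac{dt}t\Bigr),\qquad
Q=s\Bigl[I-\frac{\gamma\omega}{d-1}(I-\bm n\bm n^\top)\Bigr],\\
\rho_0=\frac{\tr Q}d=s\Bigl(1-\frac{\gamma\omega}d\Bigr),\qquad A=\frac Q{\rho_0}.
\end{gathered}
\end{equation}
The field $A$ is smooth and equals $I$ for $r\le\delta/2$ and for $r\ge\eta$. Its eigenvalues lie in $[1-\gamma/(d-1),\,d]$.

We have $\dv Q=(s'+\gamma\omega s/r)\bm n=0$. A compactly supported divergence-free field has integral zero, so
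\begin{equation}\label{eq:means}
\int(Q-I)\,d\xi=0,\qquad\int(\rho_0-1)\,d\xi=0 .
\end{equation}
Finally, $\rho_0=c_\eta r^{-\gamma}$ on $\delta\le r\le\eta/2$, with $c_\eta>0$ independent of $\delta$. Thus $A$ concentrates the invariant density near the origin. The next proof places the encoder Hessian there.

\begin{prop}[Arbitrary drift]\label{prop:drift}
Theorem~\ref{thm:flex} holds with $Y'$ replaced by the diffusion with covariance $a$ and drift $\beta+v$, for any $v\in C_c^\infty(\Om;\Rd)$. The constant $K$ does not depend on $v$.
\end{prop}

\begin{proof}
Since $p<d$, we can choose $\gamma$ with $\max\{d-2,\,d-d/p\}<\gamma<d-1$. Fix a nonzero smooth $\chi_0\ge0$ supported in $1<|\xi|<2$, and let $\chi_\delta=t\,\delta^2\chi_0(\cdot/\delta)$. Since $\Delta r^{-\gamma}=\gamma(\gamma+2-d)r^{-\gamma-2}$ and the coefficient is positive,
\[
\tfrac12\int\rho_0\,\Delta\chi_\delta=c_\eta'\,t\,\delta^{d-\gamma},\qquad c'_\eta>0 .
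\]
Choose $t$ so that this equals one. Then
\begin{equation}\label{eq:cost}
\norm{\nabla^2\chi_\delta}_p=C_\eta\,\delta^{\gamma-d+d/p}\longrightarrow0\qquad(\delta\to0).
\end{equation}

Write $\sigma=a^{1/2}(y)$, and take $\eta$ so small that $\eta\sup|\sigma|<\frac12$. For $\xi\in[-\frac12,\frac12]^d$ define
\[
\mathsf a(y,\xi)=\sigma A(\sigma^{-1}\xi)\sigma,\qquad
\rho(y,\xi)=\rho_0(\sigma^{-1}\xi),\qquad
\chi(y,\xi)=\chi_\delta(\sigma^{-1}\xi)/\det\sigma,
\]
and extend these functions periodically in $\xi$. The field $\rho\,\mathsf a=\sigma Q(\sigma^{-1}\xi)\sigma$ is divergence free in $\xi$. By~\eqref{eq:means} and the choice of $t$,
\begin{equation}\label{eq:cell}
\int\rho\,d\xi=1,\quad
\int\rho\,\mathsf a\,d\xi=a,\quad
\int\rho\,\mathsf a:\nabla_\xi^2\chi\,d\xi=0,\quad
\tfrac12\int\rho\,a:\nabla^2_\xi\chi\,d\xi=1 .
\end{equation}

Take the exact model of
\[
\psi(y)=y+\ell^2\chi(y,y/\ell)\,v(y),\qquad\hat a(y)=\mathsf a(y,y/\ell).
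\]
Fix $\eta$ and $\delta$, and let $\ell\to0$. Then $D\psi=I+O(\ell)$ and $\nabla^2\psi^i=v^i\,\nabla_\xi^2\chi(y,y/\ell)+O(\ell)$. So $\psi$ is a diffeomorphism for small $\ell$, and it equals the identity outside a compact subset of $\Om$. By~\eqref{eq:exactdrift},
\[
\hat\beta(y)=\mathsf b(y,y/\ell)+O(\ell),\qquad
\mathsf b=\beta-\tfrac12\bigl[(\mathsf a-a):\nabla_\xi^2\chi\bigr]v .
\]
By~\eqref{eq:cell}, $\int\rho\,\mathsf b\,d\xi=\beta+v$. Lemma~\ref{lem:avg} shows that $\hat Y$ converges to the diffusion with covariance $a$ and drift $\beta+v$.

For small $\ell$ the model is $K$-conditioned, with $K$ depending only on $\gamma$ and the true dynamics. The set $\{\hat a\neq a\}$ lies in balls of radius $C\eta\ell$ around $\ell\Z^d$, so $\cL_\Sigma\le C\eta^d$. Also
\[
\limsup_{\ell\to0}\norm{\nabla^2\psi}_{L^p(\Om)}\le C\norm{v}_\infty\norm{\nabla^2\chi_\delta}_p ,
\]
and $\psi\to\id$ in every $C^{1,\alpha}$ by interpolation. The chain rule gives corresponding bounds for $\phi-\phi_\star$. Finally, $\hat\mu\circ\psi-\beta=(D\psi-I)\beta+\frac12a:\nabla^2\psi$.

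Choose $\eta$ small, then $\delta$ small using~\eqref{eq:cost}, then $\ell$ small. A diagonal sequence has all the required properties.
\end{proof}

\subsection{Prescribing the covariance}

Fix $\nu$. Let $a_1$ be smooth, positive definite and equal to $a$ outside a compact subset of $\Om$. For $v\in C_c^\infty(\Om;\Rd)$, write $\mathbb P(a_1,v)$ for the law of the diffusion with covariance $a_1$, drift $\beta+v$ and initial law $\nu$. Call $a_1$ \emph{attainable} if every $\mathbb P(a_1,v)$ lies in the weak closure of the set of laws $\mathbb P(a,v')$. Trivially $a$ is attainable.

The following lemma contains both the enhancement of diffusion by shear flows~\cite{AM} and its reduction by compression. We iterate it using Nash's decomposition into rank-one terms~\cite{Nash}. A related closure theorem for symmetric diffusion functionals is proved in~\cite{CS}.

\begin{lem}[One laminate]\label{lem:laminate}
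Let $a_1$ be attainable, $k\in\Z^d\setminus\{0\}$, and $w\in C_c^\infty(\Om;\Rd)$ with $|k\cdot w|\le\frac12$. Put $N=(k\cdot w)I-wk^\top$. Then
\[
a_2=\frac{a_1+\frac12Na_1N^\top}{1+\frac12(k\cdot w)^2}
\]
is attainable.
\end{lem}

\begin{proof}
Let $H_\ell(y)=y+\frac\ell{2\pi}\sin(2\pi k\cdot y/\ell)\,w(y)$ and $t=\cos(2\pi k\cdot\xi)$. At $\xi=y/\ell$,
\[
DH_\ell=I+t\,wk^\top+O(\ell),\qquad
(I+t\,wk^\top)^{-1}=\frac{I+tN}{1+t\,k\cdot w}.
\]
For small $\ell$, the map $H_\ell$ is a proper local diffeomorphism of $\Rd$, hence a diffeomorphism.

Given $v$, let $Z^\ell$ have drift $\beta+v$ and covariance $DH_\ell^{-1}(a_1\circ H_\ell)DH_\ell^{-\top}$, and start it at $H_\ell^{-1}(Y_0)$. By It\^o's formula, $H_\ell(Z^\ell)$ has law $\mathbb P(a_1,v_\ell)$ for some $v_\ell\in C_c^\infty(\Om;\Rd)$.

Up to $O(\ell)$, the covariance of $Z^\ell$ is $\mathsf a(y,y/\ell)$, where
\[
\mathsf a=\frac{(I+tN)a_1(I+tN)^\top}{(1+t\,k\cdot w)^2}.
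\qquad\text{Put}\quad
\rho=\frac{(1+t\,k\cdot w)^2}{1+\frac12(k\cdot w)^2}.
\]
These functions depend on $\xi$ only through $k\cdot\xi$. Since $k^\top N=0$, the quantity $\rho\,k^\top\mathsf ak$ does not depend on $\xi$. Hence $\nabla_\xi^2:(\rho\,\mathsf a)=0$. Also $\int\rho\,d\xi=1$ and $\int\rho\,\mathsf a\,d\xi=a_2$.

By Lemma~\ref{lem:avg}, the law of $Z^\ell$ converges to $\mathbb P(a_2,v)$. So does the law of $H_\ell(Z^\ell)$, since $|H_\ell-\id|\le C\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flex}]
We construct an attainable field that equals $a'$ on $\bar U$.

\smallskip\noindent\textbf{Step 1: compression.}
Take $\vartheta\in C_c^\infty(\Om)$ with $0\le\vartheta\le\frac12$ and $\vartheta=\frac12$ on $\bar U$. In Lemma~\ref{lem:laminate} put $w=\vartheta\,a_1k/(k^\top a_1k)$. Then
\[
a_2=a_1-\frac{\vartheta^2}{2+\vartheta^2}\,\frac{a_1kk^\top a_1}{k^\top a_1k},
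\qquad
a_2^{-1}=a_1^{-1}+\frac{\vartheta^2}2\,\frac{kk^\top}{k^\top a_1k}.
\]
Start from $a$ and let $k$ cycle through the coordinate vectors. The fields decrease, so each cycle adds at least a fixed multiple of $I$ to the inverse on $\bar U$. After finitely many cycles we reach an attainable $a_1$ with $a'-a_1$ positive definite on $\bar U$.

\smallskip\noindent\textbf{Step 2: shear.}
Given $n\in\Z^d\setminus\{0\}$ and $f\in C_c^\infty(\Om)$, choose a nonzero integer vector $k\perp n$ and put $w=f\,n\sqrt{2/(k^\top a_1k)}$. Then $a_2=a_1+f^2nn^\top$. It therefore suffices to write $a'-a_1$ on $\bar U$ as a finite sum of terms $f^2nn^\top$.

The matrices $nn^\top$ generate a convex cone that is dense in the positive semidefinite cone, so this cone contains every positive definite matrix. Fix a finite family of matrices $nn^\top$ that spans the symmetric matrices. Subtracting a small multiple of its sum first, we can write any positive definite matrix as a combination, with strictly positive coefficients, of a finite spanning family. Hence, near each point of $\bar U$,
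\[
a'-a_1=\sum_jc_j(y)\,n_jn_j^\top\qquad\text{with smooth }c_j>0 .
\]
A finite partition of unity of the form $\sum_i\chi_i^2=1$ on $\bar U$ gives the required sum.

\smallskip
Call the resulting attainable field $a''$, and choose $v$ with $\beta+v=\beta'$ on $\bar U$. Let $Y'$ have law $\mathbb P(a'',v)$. This law is a limit of laws $\mathbb P(a,v_n)$. Apply Proposition~\ref{prop:drift} to each $v_n$ and take a diagonal sequence.
\end{proof}

\noindent\textbf{Interpretation.}
By~\eqref{eq:exactdrift}, these examples satisfy $\hat a\to a$ and $\hat\beta\to\beta$ in $L^p(\Om)$. The same then holds for the ambient drift and covariance of the simulator. When $d\ge3$ we may take $p=2$. So even mean-square convergence of the end-to-end ambient coefficients leaves the limiting dynamics arbitrary. When $d=2$, mean-square control of the drift is exactly the $L^d$ control that Theorem~\ref{thm:stab} requires. The experiments in~\cite{HY} all have $d=2$. For exact charts and uniformly elliptic covariances, this is the only dimension $d\ge2$ in which that check suffices.

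\subsection{Failure with fixed conditioning}

The constant $K$ in Theorem~\ref{thm:flex} grows as $p\uparrow d$. This leaves open whether, for fixed $K$, some exponent slightly below $d$ would do. The next example rules that out.

\begin{thm}[A frozen simulator]\label{thm:freeze}
Let $a=I$ and $\beta=0$. There are a constant $K$ and one sequence of exact models such that $\cL\to0$ and the following hold.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item For every $p<d$, the models eventually lie in $\cH_p(K)$, and $\psi_n\to\id$ and $\phi_n\to\phi_\star$ in $C^1(\bar\Om)\cap W^{2,p}(\Om)$.
\item For every initial law, $\sup_{t\le T}|\hat X^{(n)}_t-X_0|\to0$ in probability. In particular $\E\hat\tau_r^{(n)}\to T$ for every $r>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Use~\eqref{eq:radial} with $\gamma=d-\frac32$ and $\eta<\frac18$. Put $r_1=\delta/8$ and $j=\log^2\delta$, with $\delta$ small. On $|\xi|\le4r_1$ we have $A=I$ and $s$ is constant. We put a trap in this ball.

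\smallskip\noindent\textbf{Step 1: the unit cell.}
Fix a nonzero $\chi_1\in C_c^\infty((1,2))$ with $0\le\chi_1\le1$, and set
\[
f(r)=\chi_1(r)\sin(j^2r),\qquad h(r)=r+j^{-3}f(r),\qquad \mu(r)=\bigl(1+\tfrac12f(r)\bigr)^{-1}.
\]
Then $h'=1+O(1/j)$ and $h''=-jf+O(1/j)$. On $[-\frac12,\frac12]^d$ define
\[
\Psi(\xi)=r_1h(|\xi|/r_1)\,\bm n,\qquad A_1(\xi)=\mu(|\xi|/r_1)A(\xi),
\]
and extend $\Psi-\id$ and $A_1$ periodically. The ellipticity bounds of $A_1$ depend only on $d$, and $D\Psi=I+O(1/j)$. The Hessian $\nabla^2\Psi$ is bounded by $Cj/\delta$ and, in each cell, is supported in the shell $r_1<|\xi|<2r_1$.

Let $\xi_t$ be the process $\hat Y$ of the exact model of $(\Psi,A_1)$. By~\eqref{eq:exactdrift}, its drift in the cell is $-\frac1{2r_1}(\mu\Phi')(|\xi|/r_1)\,\bm n$, where
\[
\Phi'=\Bigl(1-\frac1\mu\Bigr)\frac{h''+(d-1)(h'/r-h/r^2)}{h'}=\frac{jf^2}{2h'}+O(1/j).
\]
Normalize $\Phi=0$ on $[2,\infty)$. For large $j$ we have $\Phi\le C$ everywhere and $\Phi\le-cj$ on $(0,1]$. Within distance $2\eta$ of a lattice point, the distance to that point is a one-dimensional diffusion with scale density
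\[
\mathfrak s'(r)=r^{1-d}\,s(r)^{-1}\,e^{\Phi(r/r_1)} .
\]

\noindent\textbf{Step 2: capture.}
Call the balls of radius $r_1$ around the lattice points \emph{cores}. By the choice of $\gamma$, $\mathfrak s'(r)\le C_\eta r^{-1/2}$ on $[r_1,2\eta]$, and $\mathfrak s'=r^{1-d}$ on $[\eta,2\eta]$. So from radius at most $\eta$, the process reaches the core before radius $2\eta$ with probability at least $c_\eta>0$, uniformly in $\delta$.

Outside the balls of radius $\eta$ the process is a Brownian motion. Hence, from any point, it reaches a core before moving a distance $3\sqrt d$ with probability at least $c'_\eta>0$. By the strong Markov property, its maximal displacement before it first reaches a core has a geometric tail. The tail bound depends on $\eta$ but not on $\delta$.

\smallskip\noindent\textbf{Step 3: holding.}
From radius $r_1$, the probability of reaching $3r_1$ before $r_1/2$ is
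\[
\int_{r_1/2}^{r_1}\mathfrak s'\Big/\int_{r_1/2}^{3r_1}\mathfrak s'\le Ce^{-cj}.
\]
Since $\delta^{-3}e^{-cj}\to0$, with probability tending to one the process makes $\lfloor\delta^{-3}\rfloor$ passages from radius $r_1/2$ to radius $r_1$ before it reaches $3r_1$. These passages are Brownian. Their durations are independent copies of $r_1^2$ times a fixed positive random variable. So the time from entering a core to reaching radius $3r_1$ tends to infinity in probability as $\delta\to0$, uniformly in the point of entry.

\smallskip\noindent\textbf{Step 4: rescaling.}
Take the exact model of $\psi(y)=\ell\,\Psi(y/\ell)$ and $\hat a(y)=A_1(y/\ell)$. Then $\hat Y_t=\ell\,\xi_{t/\ell^2}$, and for $\ell\le1$,
\[
\cL_\Sigma\le C\eta^d,\qquad
\norm{\nabla^2\psi}_{L^p(\Om)}\le C\ell^{-1}j\,\delta^{d/p-1}.
\]
For large $n$ choose the parameters in this order. First put $\eta=1/n$. By Step~2, choose $\ell\le1/n$ so that $\hat Y$ moves more than $1/n$ before capture with probability at most $1/n$. By Step~3, choose $\delta\le 1/n$ so that it then stays within $3\ell r_1$ of the lattice point for time $T$, with probability at least $1-1/n$. Decrease $\delta$ further so that $\norm{\nabla^2\psi}_{L^{d-1/n}(\Om)}\le1/n$. Since $\hat\mu\circ\psi=\frac12\Delta\psi$ and $\hat X=\phi_\star(\hat Y)$, both assertions follow.
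\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

For well-conditioned models, the five losses of~\cite{HY} certify the simulator on $\cH_p(K)$, for every $K$ and every true system satisfying Assumption~\ref{ass:true}, exactly when $p\ge d$. The transition is abrupt. At $p=d$ the path error from a bounded initial density already has the best possible exponent. For $p<d$ the losses, together with convergence of the chart in $W^{2,p}$, place no constraint on the limiting nondegenerate diffusion in $U$.

The theorem also identifies what to monitor. The relevant second-order quantity is the $L^d$ norm of the Hessian of the \emph{encoder} along the manifold, and it only has to stay bounded. The decoder enters through its conditioning and through the round-trip residual, which the tangent-bundle and inverse-consistency penalties together control in $H^1$.

\medskip
\noindent\textbf{Future work.}
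Our bounds concern population losses with exact $b$ and $\Lambda$, and their constants grow with $T$ and $K$. They do not address the long times of metastable transitions. The counterexamples show what the losses permit, and we do not claim that gradient training finds them. In dimension two we obtain every exponent below $\frac12$ from a fixed starting point, and the endpoint is open. It would also be interesting to describe all limits for fixed $K$ and $p$ just below $d$. Theorem~\ref{thm:freeze} shows that the clock can stop in that regime, and we do not know whether anything other than a time change can occur.

\end{document}
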